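# Concurrent Channel Probing with a Fixed CSI Lifetime: Optimal Frames and a Tight Bound of $2+\sqrt2$ on the Full-duplex Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Full-duplex base station can probe one user while it serves users of other interference groups. Qian, Wu, Zheng, Srinivasan and Shroff analyzed this scheme when all channel state information (CSI) expires together every $K$ mini-slots. For $I$ large groups they found a gain of $2I/(I+1)$ over Half-duplex. We keep their unit-rate, group-interference model, but let each measurement expire $K$ mini-slots after its own probe. Schedules then no longer split into independent time-slots. We prove that, for each group, a mixture of simple probe-then-transmit frames is nevertheless optimal. This determines the whole Half-duplex throughput region, and the Full-duplex region for traffic that is identical across equal-sized groups. For arbitrary groups, an $O(N\log N)$ greedy rule for $N$ users achieves a fraction $(2+\sqrt2)/4>0.85$ of the Full-duplex region. For every $K$ and $I$ we determine the largest Full-duplex gain over all group sizes and traffic directions. For $I\ge2$ it tends to $(2+\sqrt2)\big(I-\sqrt{(I-1)^2+1}\big)$ as $K\to\infty$. It is exactly 2 for two groups, and its supremum is $2+\sqrt2$.

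## I. Introduction

A multi-user MIMO base station (BS) can serve only users whose channels it knows, and each measurement takes time. With a Full-duplex radio the two tasks overlap: while one user sends a probe, the BS serves the users that this probe does not disturb. Qian et al. [1] formulated the resulting scheduling problem. They gave a throughput-optimal policy and a greedy policy with a $2/3$ guarantee, and they computed a gain over Half-duplex that approaches 2 when there are many groups.

Their model uses block fading, so all CSI is discarded at the end of each time-slot. The first probe of a time-slot is useful for $K-1$ mini-slots, while the last is useless. When channels drift continuously, however, the value of a measurement depends on its age, and there is no common instant at which all measurements fail. This suggests the following question: *If CSI expires $K$ mini-slots after it is measured, how should the BS probe, and how much does Full-duplex gain?*

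Removing the boundaries helps both systems. Full-duplex can probe without pause, and Half-duplex can keep serving its most recently probed users. To compare them we need converse bounds over all probing sequences, in which each decision interacts with the next $K-1$.

Our contributions, all for this fixed-lifetime model, are as follows.

- We show that frames are optimal for one group, for all queue weights and every probing frequency (Theorem 1). This gives a Full-duplex outer bound that is exact for balanced traffic (Theorem 2). It also gives a throughput-optimal Half-duplex policy, which probes the longest queue *last* (Theorem 3).
- We give a greedy Full-duplex policy that achieves $(2+\sqrt2)/4$ of the optimal region for arbitrary groups (Theorem 4).
- We determine the largest Full-duplex gain for every $K$ and $I$ (Theorem 5). For equal groups, equal rates and large $K$, we give the gain in closed form (Theorem 6).

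The gain can exceed 2 because Half-duplex pays twice. It loses transmission time while it probes, and it loses multiplexing while it does not, since its CSI runs out.

Section II reviews related work and Section III states the model. Sections IV and V treat optimal and greedy scheduling. Section VI derives the gain, Section VII evaluates it, and Section VIII concludes. The lemmas are proved in the appendices.

## II. Related Work

Full-duplex training was studied in [2], its use for keeping CSI timely in [3], and channel aging in [4]. Jiang, Zhou and Niu [5] gave Half-duplex probing policies that are throughput-optimal within a prescribed frame design. They remark that a slot-by-slot design can do better but couples decisions over time. Our converse allows all slot-by-slot designs, for a common lifetime and unit rates. Staggering the pilots of different groups is reminiscent of the time-shifted pilots used across cells in [6]. Our stability argument is the usual MaxWeight drift argument [7], and our greedy rule adapts the marginal gain of [1].

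With equal weights and unlimited users, our sum-rate problem becomes maximum $I$-cut in a power of a path. The closest mathematical work concerns two colors. Dębski, Lonc and Rzążewski [8] express the limiting cut density through an optimal cycle in a de Bruijn graph and use alternating blocks as a construction. Their estimates give the cut fraction $2-\sqrt2$ for large powers, so the Half-duplex limit $1-1/\sqrt2$ below should be attributed to them. Alcón et al. [9] find exact maximum cuts for powers at most 5 and for short paths, and Pfister [10] bounds the cuts of cycle powers. Theorem 1 gives the exact limiting value for every power, every density and every concave reward. We have not found this result, or its consequence for $I$ colors, in earlier work. Its proof moves in two opposite directions along which the objective is convex, a device familiar from pipage rounding [11].

## III. System Model

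### A. Channel Model and User Groups

There are $N$ users in $I$ disjoint groups, and $K\ge2$ is an integer. In each mini-slot the BS probes at most one user. A user is *fresh* in mini-slot $t$ if it was probed in some mini-slot $s$ with $t-K<s<t$.

Under Full-duplex (FD), each fresh user is offered one packet per mini-slot, unless a member of its own group is being probed. Under Half-duplex (HD), a probe blocks all users. Thus HD is the same as FD with all users in one group.

As in [1], the BS has enough antennas to serve all these users, and self-interference is ignored. Only the expiry rule differs from [1], and every schedule of [1] remains feasible.

### B. Throughput Region

A schedule of $T$ mini-slots, started without CSI, offers a service vector $\mathbf R$. The *optimal throughput region* $\Lambda$ is the closed convex hull of the nonnegative vectors dominated by some $\mathbf R/T$. It is determined by
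$$\sigma(\mathbf Q)=\max_{\mathbf r\in\Lambda}\mathbf Q\cdot\mathbf r,\qquad \mathbf Q\ge0 .$$
We add subscripts FD and HD where needed. If the arrival rate lies outside $\Lambda$, the backlog grows linearly under every policy.

### C. Traffic Model and Scheduling Policy

Arrival vectors are i.i.d. over mini-slots, with mean $\boldsymbol\lambda$ and finite second moments. Write $\mathbf Q$ for the queue-length vector and $|\mathbf Q|=\sum_uQ_u$.

Our policies work in rounds, each planned from the queues at its start. A policy is *stable* if, from every initial state, the queue vector at the start of a round returns to a fixed finite set in finite expected time. It *achieves a fraction $\gamma$* of $\Lambda$ if it is stable whenever $\boldsymbol\lambda+\delta\mathbf 1\in\gamma\Lambda$ for some $\delta>0$. It is *throughput-optimal* if this holds with $\gamma=1$.

**Lemma 1.** *Suppose that, as $|\mathbf Q|\to\infty$, a round has length $\tau=o(|\mathbf Q|)$ and offers service $\mathbf R$ with $\mathbf Q\cdot\mathbf R\ge(\gamma-o(1))\,\tau\,\sigma(\mathbf Q)$. Then the policy achieves a fraction $\gamma$ of $\Lambda$.*

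The proof is in Appendix A.

## IV. Optimal Scheduling

### A. Frames

Consider one group. List its queue-lengths as $q_1\ge q_2\ge\cdots\ge0$, padded with zeros, and call $F(k)=q_1+\dots+q_k$ its *profile*. The *weight* of a service vector is $\mathbf Q\cdot\mathbf R$.

A *frame* $(a,b)$ consists of $a$ probing mini-slots followed by $b$ mini-slots in which the group is not probed. The $k$-th last probe goes to the user with the $k$-th longest queue, and is omitted if there is no such user. The frame offers weight at least
$$w(a,b)=\sum_{j=1}^{b}F\big(\min\{a,(K-j)^+\}\big).$$
Define
$$\mathcal F=\{(a,b)\in\mathbb Z^2:\ 0\le a,b\le K,\ a+b\ge K\},$$
$$\Gamma(a)=\sum_{k=0}^{K-1}F(\min\{a,k\}),\qquad \Xi(b)=\sum_{k=0}^{K-b-1}F(k).$$
The function $\Gamma$ is concave and $\Xi$ is convex. We extend both to real arguments by linear interpolation. Substituting $k=K-j$ shows that, for integers $a,b\ge0$,
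$$w(a,b)\ge\Gamma(a)-\Xi(b),\quad\text{with equality on }\mathcal F. \tag{1}$$
For the *unit profile* $F(k)=k$ and $(a,b)\in\mathcal F$, put $e=a+b-K$. Then
$$w(a,b)=ab-\frac{e(e+1)}2=\Big(K-\frac12\Big)(a+b)-\frac{a^2+b^2+K(K-1)}2 . \tag{2}$$

**Definition 1** (*Frame envelope*). $H:[0,1]\to\mathbb R$ is the least concave function such that
$$H\Big(\frac a{a+b}\Big)\ge\frac{w(a,b)}{a+b}\qquad\text{for all }(a,b)\in\mathcal F .$$

The function $H$ is piecewise linear and nonnegative. A mixture of frames that probes a fraction $\rho$ of the time can offer weight $H(\rho)$ per mini-slot.

### B. Optimality of Frames

Suppose the group is probed at an arbitrary finite set $A$ of times. At time $t$, at most $|A\cap(t-K,t)|$ of its users are fresh. The weight offered to the group is therefore at most
$$W(A)=\sum_{t\in\mathbb Z\setminus A}F\big(|A\cap(t-K,t)|\big).$$

**Theorem 1.** *For every profile and every $A\subseteq\{1,\dots,T\}$,*
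$$W(A)\le(T+K)\,H\Big(\frac{|A|}{T+K}\Big).$$

*Proof.* We first put a price on time. We then show that some optimal pattern at this price consists of frames that do not interact.

The empty set is trivial, so let $X=|A|\ge1$. Take a supporting line $\alpha\rho+\beta(1-\rho)$ of $H$ at $\rho=X/(T+K)$. Since $H\ge0$, we have $\alpha,\beta\ge0$.

**Lemma 2.** *$w(a,b)\le\alpha a+\beta b$ for all integers $a,b\ge0$.*

The proof is in Appendix B.

Split a finite set $B\subset\mathbb Z$ into maximal intervals $J_1<\dots<J_m$, called *runs*. Let $a_k=|J_k|$, and let $b_k\ge1$ be the number of mini-slots between $J_k$ and $J_{k+1}$. Put
$$\Phi(B)=W(B)-\beta\sum_{k<m}b_k .$$
Shortening a gap longer than $K$ to length $K$ leaves $W$ unchanged. Hence $\Phi$ attains a maximum over sets of size $X$. Among the maximizers, choose $B$ with the fewest runs and, subject to that, with $(b_1,\dots,b_{m-1})$ lexicographically least.

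Draw a *link* $J\to J'$ between two runs of $B$ if
$$\max J+K\in J'\qquad\text{and}\qquad\min J'-K\in J. \tag{3}$$
Links point forward, and each run has at most one outgoing and one incoming link. The connected components of the link graph are therefore increasing paths.

**Lemma 3.** *Let $B^+$ and $B^-$ be obtained by shifting all runs of one component one step to the right and to the left, respectively. Then $W(B^+)+W(B^-)\ge2W(B)$.*

The proof is in Appendix C.

Suppose there are at least two components, and shift one of them. The gap vector $\mathbf b$ becomes $\mathbf b\pm\mathbf d$ for a nonzero $\mathbf d\in\{-1,0,1\}^{m-1}$. No gap becomes negative, so both new sets have size $X$. The penalty is linear, so Lemma 3 gives $\Phi(B^+)+\Phi(B^-)\ge2\Phi(B)$. Both sets are therefore maximizers. If a gap has vanished in either, that set has fewer runs. Otherwise one of them has a lexicographically smaller gap vector. Each case contradicts the choice of $B$.

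Thus there is one component, and $J_k\to J_{k+1}$ for all $k<m$. By (3), $\max J_{k+1}\ge\max J_k+K$. So when a run ends, the probes of all earlier runs have expired. Setting $b_m=K$, we obtain
$$W(B)=\sum_{k=1}^m w(a_k,b_k).$$
Lemma 2 now gives $\Phi(A)\le\Phi(B)\le\alpha X+\beta K$. The gaps of $A$ have total length at most $T-X$, so
$$W(A)\le\alpha X+\beta(T+K-X)=(T+K)\,H\Big(\frac X{T+K}\Big).\qquad\blacksquare$$

### C. Throughput Regions

Let $F_i$ and $H_i$ be the profile and envelope of group $i$.

**Theorem 2.** *For all group sizes and all $\mathbf Q\ge0$,*
$$\sigma_{FD}(\mathbf Q)\le\max\Big\{\sum_iH_i(\rho_i):\ \rho_i\ge0,\ \sum_i\rho_i\le1\Big\}. \tag{4}$$
*If all groups have the same profile, with envelope $H$, then equality holds and*
$$\sigma_{FD}(\mathbf Q)=I\max_{0\le\rho\le1/I}H(\rho). \tag{5}$$

*Proof.* Different groups are probed at disjoint sets of times. By Theorem 1, a schedule of length $T$ has weight at most $T+K$ times the right side of (4). Applying this to many repetitions of the schedule removes the additive $K$ and proves (4). For equal profiles, concavity reduces the bound to the right side of (5).

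For achievability, fix $\rho\le1/I$. Write $(\rho,H(\rho))$ as a convex combination of the points in Definition 1. Divide each coefficient by the length of its frame and renormalize. This gives a distribution on $\mathcal F$ with means $\bar a,\bar b$ such that
$$\bar a=\rho P,\qquad \mathbb E\,w=PH(\rho),\qquad\text{where }P=\bar a+\bar b .$$
By (1) and Jensen's inequality, $\Gamma(\bar a)-\Xi(\bar b)\ge PH(\rho)$.

Choose $\theta$ uniformly in $[0,1)$. Give group $i$ the mini-slots lying in the real intervals
$$\theta+\ell P+\big[(i-1)\bar a,\ i\bar a\big),\qquad\ell\in\mathbb Z .$$
These intervals are disjoint because $I\bar a\le P$. Each interval of group $i$, together with the gap before its next interval, forms a frame $(a',b')$. Here $a'\in\{\lfloor\bar a\rfloor,\lceil\bar a\rceil\}$ has mean $\bar a$, and likewise for $b'$. By (1) and linear interpolation, the expected weight of this frame is at least $\Gamma(\bar a)-\Xi(\bar b)$.

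Each group completes $T/P-O(1)$ frames in $T$ mini-slots. Some $\theta$ therefore gives total weight at least $IH(\rho)T-O(1)$. $\blacksquare$

**Remark.** For groups of equal size, call a vector *balanced* if it has the same list of entries in every group. Averaging $\mathbf Q$ over permutations of the groups does not increase $\sigma_{FD}(\mathbf Q)$. Hence a balanced $\boldsymbol\lambda\ge0$ lies in $\Lambda_{FD}$ exactly when $\mathbf Q\cdot\boldsymbol\lambda\le\sigma_{FD}(\mathbf Q)$ for all balanced $\mathbf Q\ge0$. Thus (5) determines the balanced part of the region.

**Theorem 3.** *Let $w$ be computed from the profile of all $N$ users. Then*
$$\sigma_{HD}(\mathbf Q)=\max_{(a,b)\in\mathcal F}\frac{w(a,b)}{a+b}.$$
*Running a maximizing frame in each round is throughput-optimal under Half-duplex. Such a frame can be found in $O(N\log N+K)$ operations.*

*Proof.* The formula is (5) for one group, and optimality follows from Lemma 1. After sorting the queues, merge the nonincreasing lists of increments of $\Gamma$ and $-\Xi$ on $\{0,\dots,K\}$. By (1), the first $P$ merged increments give a best frame of length $P$. It remains to compare $P=K,\dots,2K$. $\blacksquare$

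Let $C_I$ be the largest sum-rate with $I$ groups of at least $K$ users each. It is given by (5) for the unit profile, and $C_1$ is the Half-duplex value. By (2), the envelope of this profile is symmetric about $1/2$. Therefore
$$C_1=H(1/2),\qquad C_I=I\,H(1/I)\quad(I\ge2). \tag{6}$$

**Corollary 1.** *Fix $K,I\ge2$. Over all $I$-colorings of $\{1,\dots,T\}$, the largest number of differently colored pairs at distance less than $K$ is $C_IT+O(1)$.*

*Proof.* For the unit profile, $W(A)$ counts the pairs $s\in A$, $t\notin A$ with $0<t-s<K$. Summing Theorem 1 over the color classes gives the upper bound. The construction in Theorem 2 with $\rho=1/I$ colors every point and gives the lower bound. $\blacksquare$

## V. A Low-complexity Greedy Policy

With unequal profiles, the groups may prefer frames of different lengths. We show that using length $K$ for all of them costs less than 15%.

### A. Description

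**Algorithm 1** (one round).

1. Sort each group $i$ by queue-length, so that $q_{i,1}\ge q_{i,2}\ge\cdots$.
2. Give the $m$-th user of group $i$ the gain $\Delta_{i,m}=(K-m)q_{i,m}-F_i(m-1)$.
3. Select the $K$ users with the largest positive gains, or all users with positive gain if there are fewer.
4. Give the selected users distinct positions in a period of $K$ mini-slots. Repeat this period $L=1+\lceil\sqrt{|\mathbf Q|}\,\rceil$ times.

The selection takes $O(N\log N)$ operations. The gain in step 2 is that of [1], with a user's position in the time-slot replaced by its rank within its group.

### B. Performance Analysis

**Theorem 4.** *For all $K\ge2$ and all group sizes, Algorithm 1 achieves a fraction $(2+\sqrt2)/4$ of $\Lambda_{FD}$.*

*Proof.* Let $g_i(m)=(K-m)F_i(m)$ for $0\le m\le K$, interpolated linearly. Suppose the top $m_i$ users of group $i$ are selected. After the first period, each of them is served whenever its group is not probed. The group then receives weight $g_i(m_i)$ per period.

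The increments of $g_i$ are the gains $\Delta_{i,m}$. They are nonincreasing, and strictly decreasing while positive. Gains with $m\ge K$, or beyond the size of the group, are nonpositive. Step 3 therefore selects the top users of each group, and it maximizes $\sum_ig_i(x_i)$ over real $x_i\ge0$ with $\sum_ix_i\le K$.

**Lemma 4.** *Let $\kappa=4-2\sqrt2$. For every profile and every $\rho\in[0,1]$, we have $H(\rho)\le\kappa\,g(K\rho)/K$.*

The proof is in Appendix D.

Combining Lemma 4 with (4) gives $\sum_ig_i(m_i)\ge K\sigma_{FD}(\mathbf Q)/\kappa$. A round has length $\tau=LK=o(|\mathbf Q|)$, and its weight is at least $(1-1/L)\,\tau\,\sigma_{FD}(\mathbf Q)/\kappa$. Lemma 1 applies with $\gamma=1/\kappa=(2+\sqrt2)/4$. $\blacksquare$

**Remark.** The constant is tight for the weight per period. Take one large group with unit queues. Then $g(m)/K\le K/4$, whereas $C_1/K\to1-1/\sqrt2$ by Lemma 5 below.

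## VI. The Gain of Full-duplex over Half-duplex

We first allow arbitrary group sizes and traffic directions.

**Theorem 5.** *For all $K\ge2$ and any $I$ groups,*
$$\Lambda_{FD}\subseteq\frac{C_I}{C_1}\,\Lambda_{HD}.$$
*The factor cannot be reduced when every group has at least $K$ users. It equals 2 for $I=2$, and it is always less than $2+\sqrt2$.*

*Proof.* We use the following estimates, proved in Appendix E.

**Lemma 5.** *The sum-rate $C_1$ is attained by a frame $(z,z)$ with $z\le3K/4$. Moreover,*
$$0<C_1-\Big(1-\frac1{\sqrt2}\Big)(K-1)\le\frac12,\qquad C_3\ge\frac34(K-1).$$

The inclusion is trivial for $I=1$. For $I=2$, (6) gives $C_2=2C_1$. Also $\max H_i\le\sigma_{HD}(\mathbf Q)$ by Theorem 3, so (4) gives $\sigma_{FD}\le2\sigma_{HD}$.

Let $I\ge3$ and $\mathbf r\in\Lambda_{FD}$. Adding users cannot reduce the largest sum-rate, so $\sum_ur_u\le C_I$. A user probed $p$ times in $T$ mini-slots is served at most $\min\{(K-1)p,\,T-p\}$ times, so $r_u\le(K-1)/K$. Since $C_I\ge C_3$, Lemma 5 gives
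$$\frac{r_u}{C_I}\le\frac4{3K}\le\frac1z .$$
Hence $\mathbf r/C_I$ lies in the polytope $\{\mathbf y:0\le y_u\le1/z,\ \sum_uy_u\le1\}$. Its vertices are the vectors $\mathbf 1_S/z$ with $|S|\le z$.

Half-duplex attains $C_1\mathbf 1_S/z$ by repeating the frame $(z,z)$ and rotating the users of $S$ through its $z$ probing positions. By convexity, $(C_1/C_I)\,\mathbf r\in\Lambda_{HD}$.

With at least $K$ users per group, the two largest sum-rates are $C_I$ and $C_1$, which proves tightness. Finally, at most $K-1$ users are fresh at any time. Thus $C_I\le K-1<(2+\sqrt2)C_1$. $\blacksquare$

We next treat the setting of [1, Section VI], with equal groups and equal rates. Define
$$c_1(x)=\begin{cases}1+x-\sqrt{1+2x^2},&x\le1/\sqrt2,\\[2pt] 1-1/\sqrt2,&x\ge1/\sqrt2.\end{cases}$$
For $I\ge2$, put $D=\sqrt{(I-1)^2+1}$ and
$$c_I(x)=\begin{cases}I+x-\sqrt{I^2+2x^2},&x\le I/\sqrt{I^2-2},\\[2pt] I-\dfrac{D^2x}{2I}-\dfrac I{2x},&I/\sqrt{I^2-2}\le x\le I/D,\\[6pt] I-D,&x\ge I/D.\end{cases}$$

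**Theorem 6.** *Fix $I$ and let the groups have equal size. The largest sum-rate with equal user rates is $Kc_I(N/K)+O(1)$. Hence the Full-duplex gain tends to $c_I(x)/c_1(x)$ as $K\to\infty$ and $N/K\to x>0$. In particular, for $I\ge2$,*
$$\lim_{K\to\infty}\frac{C_I}{C_1}=(2+\sqrt2)\Big(I-\sqrt{(I-1)^2+1}\Big), \tag{7}$$
*and $\sup_{K,I}C_I/C_1=2+\sqrt2$.*

*Proof.* By symmetry and convexity, requiring equal rates does not reduce the largest sum-rate. We apply (5) with $F(k)=\min\{k,n\}$ and $n=N/I$.

A frame in $\mathcal F$ with $a>n$ may be replaced by $(n,\max\{b,K-n\})$. This neither raises its probing fraction nor lowers its weight per mini-slot. On the remaining frames, $w$ is the concave quadratic (2).

By Jensen's inequality, $\max_{\rho\le1/I}H(\rho)$ is at most the maximum of this quadratic divided by $a+b$, taken over real $a,b$ with
$$0\le a\le\min\{n,K\},\qquad(I-1)a\le b\le K,\qquad a+b\ge K .$$
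Conversely, rounding to $(\lfloor a\rfloor,\min\{K,\lceil b\rceil+1\})$ preserves these constraints and changes the ratio by $O(1)$.

Put $s=a/K$ and $p=(a+b)/K$. Up to $O(1)$, the ratio equals $K$ times
$$1+s-\frac p2-\frac{1+2s^2}{2p}.$$
We maximize this subject to $p\ge Is$ and $0\le s\le\min\{N/(IK),1\}$. For fixed $s$, the best choice is $p=\max\{\sqrt{1+2s^2},\,Is\}$.

- If $(I^2-2)s^2\le1$, the value is $1+s-\sqrt{1+2s^2}$. This function increases up to $s=1/\sqrt2$ and then decreases.
- Otherwise the value is $1-(D^2s^2+1)/(2Is)$. This function increases up to $s=1/D$ and then decreases.

For $I=1$ only the first case occurs. For $I\ge2$ we have $1/\sqrt{I^2-2}\le1/D\le1/\sqrt2$, so the best $s$ is $\min\{N/(IK),1/D\}$. All these maximizers satisfy the omitted constraints $1\le p\le1+s$. Substituting and multiplying by $I$ gives $c_I$.

Taking $N=IK$ gives (7). Its right side tends to $2+\sqrt2$ as $I\to\infty$, which matches the bound of Theorem 5. $\blacksquare$

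A gain above 2 does not depend on CSI expiring abruptly.

**Proposition 1.** *Suppose an unblocked user whose latest probe has age $d\ge1$ is served at rate $\phi(d)$, where $\phi$ is nonincreasing and vanishes for $d\ge K$. Let $S=\sum_d\phi(d)>0$. With at least $K$ users per group, the ratio of the largest FD and HD sum-rates is at least*
$$\frac{1-1/I}{1-1/\sqrt2+\phi(1)/(2S)} .$$
*This exceeds 2 if $I\ge3$ and $S\ge13\,\phi(1)$.*

*Proof.* Write $\phi(d)=\sum_\ell\delta_\ell\mathbf 1\{d\le\ell\}$, where $\delta_\ell\ge0$, $\sum\delta_\ell=\phi(1)$ and $\sum\ell\delta_\ell=S$. Apply Lemma 5 to each term, with $\ell+1$ in place of $K$. This bounds the HD sum-rate by $(1-1/\sqrt2)S+\phi(1)/2$.

Under FD, let the groups probe in turn for one mini-slot each, cycling through their users. Each probe earns $\sum_{I\nmid d}\phi(d)$, which is at least $(1-1/I)S$ because $\phi$ is nonincreasing. $\blacksquare$

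## VII. Numerical Results

The values in this section are evaluations of the formulas, not simulations. For large groups and $K\to\infty$, the gains are as follows.

| Number of groups $I$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Common expiry [1] | 1.33 | 1.50 | 1.60 | 1.82 | 2 |
| Fixed lifetime, (7) | 2.00 | 2.61 | 2.86 | 3.23 | 3.41 |

The effect is already present for moderate $K$. Take $K=15$ and $I=4$, with at least 15 users per group.

- With common expiry, the largest HD and FD sum-rates are $56/15$ and $6$ packets per mini-slot. The gain is 1.61.
- With a fixed lifetime, HD attains $C_1=17/4$ with the frame $(10,10)$. FD attains $C_4=85/7$ by mixing the frames $(4,14)$ and $(5,14)$ in the ratio $1:2$. The gain is $20/7\approx2.86$.
- For equal queues, the period chosen by Algorithm 1 has sum-rate $11.2$, which is 92% of $C_4$.

## VIII. Conclusion

When CSI expires a fixed time after its own probe, a mixture of frames is optimal for each group. This yields the Half-duplex region, the balanced part of the Full-duplex region, and the largest possible Full-duplex gain, whose supremum is $2+\sqrt2$. For unbalanced traffic we have located the Full-duplex region only to within the factor $(2+\sqrt2)/4$. Its exact shape remains open.

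## References

[1] Z. Qian, F. Wu, Z. Zheng, K. Srinivasan, and N. B. Shroff, "Concurrent channel probing and data transmission in full-duplex MIMO systems," arXiv:1705.08000.

[2] X. Du, J. Tadrous, C. Dick, and A. Sabharwal, "Multiuser MIMO beamforming with full-duplex open-loop training," arXiv:1505.01746.

[3] J. Arnau and M. Kountouris, "Timely CSI acquisition exploiting full duplex," arXiv:1702.06493.

[4] K. T. Truong and R. W. Heath Jr., "Effects of channel aging in massive MIMO systems," arXiv:1305.6151.

[5] Z. Jiang, S. Zhou, and Z. Niu, "Dynamic channel acquisition in MU-MIMO," arXiv:1410.8660.

[6] F. Fernandes, A. Ashikhmin, and T. L. Marzetta, "Inter-cell interference in noncooperative TDD large scale antenna systems," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[7] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

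[8] M. Dębski, Z. Lonc, and P. Rzążewski, "Sequences of radius $k$ for complete bipartite graphs," arXiv:1711.05091.

[9] L. Alcón et al., "Canonical cuts of path powers," *Contrib. Discrete Math.*, vol. 19, no. 3, pp. 121–136.

[10] M. Pfister, "On the maximum number of edges of outer $k$-planar graphs," arXiv:2505.24490.

[11] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

## Appendix A: Proof of Lemma 1

Let $\mathbf Y$ be the arrivals during a round. The next queue vector satisfies $\mathbf Q'\le(\mathbf Q-\mathbf R)^++\mathbf Y$, and $R_u\le\tau$. For $V(\mathbf Q)=\frac12\sum_uQ_u^2$, this gives
$$\mathbb E[V(\mathbf Q')-V(\mathbf Q)]\le\tau\,\mathbf Q\cdot\boldsymbol\lambda-\mathbf Q\cdot\mathbf R+O(\tau^2),$$
conditionally on the history before the round.

If $\boldsymbol\lambda+\delta\mathbf 1\in\gamma\Lambda$, then $\mathbf Q\cdot\boldsymbol\lambda\le\gamma\sigma(\mathbf Q)-\delta|\mathbf Q|$. Also $\sigma(\mathbf Q)\le|\mathbf Q|$. The drift is therefore at most $-(\delta-o(1))\tau|\mathbf Q|$, which is at most $-\tau$ outside a finite set. Summing over rounds bounds the expected time to reach this set by $V(\mathbf Q)$. A round started inside the set ends with finite $\mathbb E\,V$, so the return time also has finite mean. $\blacksquare$

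## Appendix B: Proof of Lemma 2

On $\mathcal F$, the claim follows from Definition 1. Reducing a coordinate larger than $K$ to $K$ leaves $w$ unchanged, and $\alpha,\beta\ge0$. So only the case $0<a+b<K$ remains, in which $w(a,b)=bF(a)$.

Put $x=Ka/(a+b)\in[a,K]$. Let $M\in\{\lfloor x\rfloor,\lceil x\rceil\}$ be random with mean $x$. Then $M\ge a$ and $(M,K-M)\in\mathcal F$, so
$$(K-M)F(a)\le w(M,K-M)\le\alpha M+\beta(K-M).$$
Take expectations and multiply by $(a+b)/K$. $\blacksquare$

## Appendix C: Proof of Lemma 3

We first write $W$ as a sum over pairs of probes. Let $B=\{t_1<\dots<t_X\}$ and $t_{X+1}=\infty$.

At a time $t\in(t_j,t_{j+1})$, probe $i\le j$ is the $(j-i+1)$-th most recent. It contributes $q_{j-i+1}$ to $W$ if $t-t_i<K$. The number of such times $t$ is
$$\big(K-1-(t_j-t_i)\big)^+-\big(K-(t_{j+1}-t_i)\big)^+ .$$
Let $v_{ij}=t_j-t_i-(j-i)$ be the number of non-probing mini-slots between the two probes, and put $\psi_d(v)=q_d\,(K-d-v)^+$. Summing over $i\le j$ and shifting the index in the negative terms gives
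$$W(B)=X(K-1)q_1+\sum_{i<j}\big[\psi_{j-i+1}(v_{ij})-\psi_{j-i}(v_{ij})\big]. \tag{8}$$
The shifts preserve the order of the probes. Hence (8) applies to $B^\pm$ with the same indices, even if a gap closes. Pairs inside one run of $B$ are unaffected.

Consider two runs $J<J'$, with $J=\{t_r,\dots,t_s\}$. All pairs between them have the same value $v_{ij}=v\ge1$. Their contribution to (8) telescopes in $i$ to
$$U(v)=\sum_{j:\,t_j\in J'}\big[\psi_{j-r+1}(v)-\psi_{j-s}(v)\big].$$
If both runs move, or neither does, this contribution is unchanged. Otherwise the runs are in different components, and their contributions to $W(B^+)$ and $W(B^-)$ are $U(v+1)$ and $U(v-1)$ in some order.

The second difference $\psi_d(v+1)+\psi_d(v-1)-2\psi_d(v)$ equals $q_d$ if $d=K-v$, and is zero otherwise. Thus the second difference of $U$ vanishes if $v\ge K$. If $v<K$, then
$$U(v+1)+U(v-1)-2U(v)=q_{K-v}\Big(\mathbf 1\{\min J+K-1\in J'\}-\mathbf 1\{\max J+K\in J'\}\Big).$$
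Suppose this is negative. Then the interval $J'$ contains $\max J+K$ but not the smaller number $\min J+K-1$. Consequently
$$\min J+K\le\min J'\le\max J+K,$$
so (3) holds. This is impossible for runs in different components. Every pair of runs therefore contributes a nonnegative amount to $W(B^+)+W(B^-)-2W(B)$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Since $g$ is concave, it suffices to check the points of Definition 1. For $(a,b)\in\mathcal F$, put $P=a+b$ and $x=Ka/P$. We must show
$$w(a,b)\le\kappa\,\frac PK\,g(x). \tag{9}$$
Both sides are linear in $F$. On $\{0,\dots,K\}$, every profile is a nonnegative combination of the functions $\min\{k,n\}$ with $1\le n\le K$. So assume $F(k)=\min\{k,n\}$.

If $x\ge n$, then $(P/K)g(x)=nb\ge w(a,b)$. If $x<n$, passing to the unit profile leaves $g(x)$ unchanged and does not decrease $w$. It remains to treat the unit profile.

Let $e=P-K$. If $e=0$, then $w(a,b)=g(x)$ and (9) holds. Suppose $e\ge1$. Linear interpolation gives $g(x)\ge x(K-x)-\frac14$, so
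$$\kappa\frac PK\,g(x)\ge\frac{\kappa K\,ab}P-\frac{\kappa P}{4K}.$$
We have $ab\le P^2/4$ and $2e^2-(P^2-\kappa KP)=(P-\sqrt2K)^2\ge0$. Hence
$$ab-\frac{\kappa K\,ab}P\le\frac{(P^2-\kappa KP)^+}4\le\frac{e^2}2 .$$
Since $K\ge2$ and $e\ge1$, we also have $\kappa P/(4K)\le3\kappa e/8\le e/2$. The right side of (9) is therefore at least $ab-e(e+1)/2$, which equals $w(a,b)$ by (2). $\blacksquare$

## Appendix E: Proof of Lemma 5

Let $c=K(K-1)/2$, and let $z$ be the least positive integer with $z(z+1)\ge c$. Then $z$ minimizes $y+c/y$ over the positive integers. Call the minimum $\mu$.

Every integer $y\ge0$ satisfies $y^2+c\ge\mu y$. By (2), every frame in $\mathcal F$ therefore has
$$\frac{w(a,b)}{a+b}\le K-\frac12-\frac\mu2 .$$
If $y\le(K-1)/2$, then $y(y+1)<c$. If $y=\lfloor3K/4\rfloor$, then $y(y+1)\ge\frac9{16}K(K-1)\ge c$. Hence $K/2\le z\le3K/4$. The frame $(z,z)$ thus lies in $\mathcal F$ and attains the bound, so $C_1=K-\frac12-\frac\mu2$.

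From $z(z-1)<c\le z(z+1)$ we get $|z-c/z|\le1$. It follows that
$$\sqrt2(K-1)\le2\sqrt c\le\mu\le\sqrt{4c+1}<1+\sqrt2(K-1),$$
which gives both bounds on $C_1$.

For $C_3$, put $\ell=(K-1)/2$ and choose $\theta$ uniformly in $[0,\ell)$. Color $t$ by $\lfloor(t+\theta)/\ell\rfloor\bmod3$. Two points at distance $d\le K-1$ have the same color with probability $(1-d/\ell)^+$. These probabilities sum over $d\ge1$ to at most $\ell/2$. Corollary 1 then gives $C_3\ge K-1-\ell/2=\frac34(K-1)$. $\blacksquare$
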